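# When can the error tolerance force strong convergence of proximal point iterations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point method for a maximal monotone operator in a Hilbert space may converge only weakly. Solodov and Svaiter obtained strong convergence by following each proximal step, computed within a relative error tolerance, with a projection onto two halfspaces. We ask whether the tolerance can do the work of the projection, if resolvents can be evaluated exactly and we are free to choose the errors. Suppose that the space is infinite-dimensional, the regularization parameters $\mu_k$ are bounded above, and the tolerances $\sigma_k$ are bounded away from one. We prove that strong convergence can be forced for every solvable problem if and only if the averages of $\sigma_k$, with weights $1/\mu_k$, have a positive lower limit. For constant $\mu$ and any constant $\sigma\in(0,1)$, we give a single rule for the errors which yields strong convergence on every solvable problem, residuals of order $1/(\sqrt k+\sigma k)$, and linear convergence under an error bound with unknown modulus. For $\sigma\le1/2$, no choice of errors improves the worst-case order of either rate.

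**Key words.** proximal point algorithm – relative error – strong convergence – anchoring – error bound

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. We study the inclusion

$$0\in T(x), \tag{1}$$

and write $S$ for its solution set. Given $x^0\in\mathcal H$ and parameters $\mu_k>0$, the inexact proximal point method produces points satisfying

$$v^{k+1}\in T(x^{k+1}),\qquad v^{k+1}+\mu_k(x^{k+1}-x^k)=\varepsilon^k, \tag{2}$$

where $\varepsilon^k$ is an error. Suppose that $S\neq\emptyset$, that $\{\mu_k\}$ is bounded above, and that the errors are zero. Then the iterates converge weakly to a solution, and linearly under an error bound [21, 18]. Güler [9] showed that they need not converge strongly.

Solodov and Svaiter [23] gave a strongly convergent method with two ingredients. The first is the relative error test of [22],

$$\|\varepsilon^k\|\le\sigma_k\max\{\|v^{k+1}\|,\ \mu_k\|x^{k+1}-x^k\|\}, \tag{3}$$

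whose tolerance $\sigma_k<1$ need not tend to zero. The second is a correction. The point accepted by (3) only serves to define a halfspace, and the new iterate is the projection of $x^0$ onto the intersection of this halfspace with another one. The test makes the subproblems easier, and the correction is responsible for strong convergence.

However, (3) also leaves a choice at every iteration. *Can this choice be made so that the iteration (2), with no correction at all, converges strongly? If so, how much tolerance is needed?* Unfavorable errors satisfying (3) can destroy convergence even in the plane [22]. Our question is what favorable ones can achieve. We assume throughout that the resolvents of $T$ can be evaluated exactly.

Theorem 4 gives the answer when $\mathcal H$ is infinite-dimensional, $\sup_k\mu_k<\infty$ and $\sup_k\sigma_k<1$. Strong convergence can be forced for all solvable problems and all starting points if and only if

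$$\liminf_{n\to\infty}\ \frac{\sum_{k<n}\sigma_k/\mu_k}{\sum_{k<n}1/\mu_k}>0. \tag{4}$$

Thus every fixed positive tolerance suffices, however small it is. Tolerances tending to zero never suffice, however slowly they decrease. When (4) holds, the errors are given by an explicit rule. When it fails, there is a convex minimization problem on which every choice of errors fails, even a choice made with full knowledge of the problem.

For $\mu_k\equiv1$ and $\sigma_k\equiv\sigma\in(0,1)$, the same freedom also accelerates the method. If $S\ne\emptyset$, Algorithm 1 below converges strongly and satisfies

$$\|v^k\|=O\left(\frac{\operatorname{dist}(x^0,S)}{\sqrt k+\sigma k}\right).$$

Under a local error bound with modulus $\kappa\ge1$, it eventually halves the residual within every $O(\min\{\kappa/\sigma,\kappa^2\})$ iterations, without knowing $\kappa$. For $\sigma\le1/2$, both orders are the best that (2)–(3) permits. If $S=\emptyset$, then $\|x^k\|\to\infty$, as for the method of [23].

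The known ways of forcing strong convergence tend to give up the linear rate. Projection schemes of Haugazeau's type, to which [23] belongs (see [2]), can be sublinear even for the intersection of two halfspaces [19]. Halpern's method [10] and its proximal versions [14, 26] pull the iterates towards $x^0$. With suitable weights, this improves the residual order $1/\sqrt k$ of the exact method [5, 8] to the optimal order $1/k$ [15, 16, 20]; see [27] for a recent inexact version. But prescribed nonsummable weights prevent linear convergence even for $T=I$. Restarting gives fast rates under growth conditions [7, 20, 17], but it discards the anchor $x^0$ on which the proofs of strong convergence rest.

The closest earlier algorithm is the adaptive Halpern method of He, Xu, Dong and Mei [11], which converges strongly with residuals $O(1/k)$. We borrow from its analysis the following alternative: either the total pull towards $x^0$ is infinite, or the iterates form a Cauchy sequence. Adaptive Halpern schemes have linear rates under strong monotonicity or contractivity assumptions [24, 25]. None of these methods is constrained by (3). Even without that constraint, we know of no earlier method proved to combine strong convergence for every solvable problem (1), the residual order $1/k$, and the accelerated linear rate under an error bound alone. The general idea of spending permitted perturbations on a second goal comes from superiorization [6], where the perturbations are summable.

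Section 2 records two estimates for inexact steps. The algorithm is stated in Sect. 3 and analyzed in Sect. 4. Condition (4) is treated in Sect. 5, and Sect. 6 comments on the scope of the results.

We write $P_C$ for the projection onto a nonempty closed convex set $C$, and $B(a,r)$ for a closed ball. For $\lambda>0$, put $J_\lambda=(I+\lambda T)^{-1}$ and $T_\lambda=(I-J_\lambda)/\lambda$, so that $T_\lambda x\in T(J_\lambda x)$. We set $\lambda_k=1/\mu_k$ and $t_+=\max\{t,0\}$. The following facts are standard.

**Lemma 1.** [3] *The set $S$ is closed and convex, and the following hold for every $\lambda>0$.*

1. *The maps $J_\lambda$ and $I-J_\lambda$ are defined on all of $\mathcal H$ and are nonexpansive. For $z\in S$,*
$$\|J_\lambda x-z\|^2\le\langle x-z,J_\lambda x-z\rangle,\qquad \|J_\lambda x-z\|^2+\|x-J_\lambda x\|^2\le\|x-z\|^2 .$$
2. *If $w\in T(x)$, then $x=J_\lambda(x+\lambda w)$ and $\|T_\lambda x\|\le\|w\|$.*
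3. *If $w^k\in T(y^k)$ and $\|w^k\|\to0$, then every weak accumulation point of $\{y^k\}$ lies in $S$.*

## 2. Inexact proximal sequences

**Definition 1.** Let $\mu_k>0$ and $\sigma_k\in[0,1)$ be given. A sequence $\{x^k\}$ is *admissible* if there are vectors $v^{k+1}$ and $\varepsilon^k$ satisfying (2) and (3) for all $k\ge0$.

Relation (2) can be written as

$$x^{k+1}=J_{\lambda_k}(x^k+\lambda_k\varepsilon^k),\qquad v^{k+1}=T_{\lambda_k}(x^k+\lambda_k\varepsilon^k). \tag{5}$$

Choosing an error therefore means moving the point at which the resolvent is evaluated. The next result compares the resulting step with the exact one. Its last inequality is contained in [23, Proposition 1].

**Proposition 1.** *Suppose that (2) holds at iteration $k$, and put $g_k=\|T_{\lambda_k}x^k\|$. Then*

$$\big|\,\|v^{k+1}\|-g_k\big|\le\|\varepsilon^k\|. \tag{6}$$

*If (3) also holds, then*

$$\|v^{k+1}\|\le\frac{g_k}{1-\sigma_k},\qquad \|\varepsilon^k\|\le\frac{\sigma_kg_k}{1-\sigma_k},\qquad \langle v^{k+1},x^k-x^{k+1}\rangle\ge(1-\sigma_k)\lambda_k\|v^{k+1}\|^2. \tag{7}$$

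*Proof.* Let $w=\mu_k(x^k-x^{k+1})$ and $M=\max\{\|v^{k+1}\|,\|w\|\}$. By (5) and Lemma 1(1), both $v^{k+1}$ and $w$ are within $\|\varepsilon^k\|$ of $T_{\lambda_k}x^k$. This gives (6). Under (3) it also gives $M\le g_k+\sigma_kM$, and hence the first two estimates in (7). Finally, $v^{k+1}-w=\varepsilon^k$. Writing the shorter of these two vectors in terms of the longer one, we get $\langle v^{k+1},w\rangle\ge M^2-M\|\varepsilon^k\|\ge(1-\sigma_k)M^2$. □

## 3. The algorithm

In Sects. 3 and 4 the parameters $\mu_k\equiv\mu$ and $\sigma_k\equiv\sigma$ are constant. Replacing $T$ by $T/\mu$, we may assume that $\mu=1$, and we write $J=J_1$. An *exact step* at iteration $k$ sets $x^{k+1}=Jx^k$ and $v^{k+1}=x^k-x^{k+1}$.

**Algorithm 1.** Choose $x^0\in\mathcal H$ and $\sigma\in(0,1)$, and put $\theta=\sigma/12$. Take an exact step at iteration $0$.

Whenever an exact step has produced $(x^m,v^m)$, stop if $v^m=0$. Otherwise begin a *cycle* with $a=x^m$ and $\rho=\|v^m\|$. For $k=m,m+1,\dots$, compute

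$$r_k=\max\{\rho,\ \|x^m-a\|,\dots,\|x^k-a\|\},\qquad b^k=P_{B(a,\,r_k/2)}(x^0),$$

$$\alpha_k=\theta\rho/r_k,\qquad e^k=\alpha_k(b^k-x^k),\qquad u^k=x^k+e^k .$$

If $\|u^k-Ju^k\|>3\rho/8$, take the *steered step*

$$x^{k+1}=Ju^k,\qquad v^{k+1}=u^k-Ju^k .$$

Otherwise take an exact step, which ends the cycle. □

If the algorithm stops at $x^m$, then $x^m\in S$, and we put $x^k=x^m$ and $v^k=0$ for $k>m$. Each iteration requires one resolvent, except that the last iteration of a cycle requires two. The projection is explicit:

$$b^k=a+\beta_k(x^0-a),\qquad \beta_k=\min\left\{1,\ \frac{r_k}{2\|x^0-a\|}\right\}, \tag{8}$$

with $\beta_k=1$ if $a=x^0$.

The choice $b^k=x^0$ would give a Halpern-type method, and the choice $b^k=a$ a restarted one. Formula (8) moves the restarted anchor towards $x^0$ by at most half the radius of the current cycle. This displacement is small enough for the duration of the cycle to be governed by $\operatorname{dist}(a,S)$. It is also large enough that the iterates cannot keep moving without accumulating an infinite pull towards $x^0$. A running maximum of distances is used in [13], in a different setting, to select step sizes.

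**Proposition 2.** *The sequence generated by Algorithm 1 is admissible. In each cycle, $\|e^k\|\le\sigma\rho/8$, every steered step has $\|x^{k+1}-x^k\|\ge\rho/4$, and the final exact step has $\|v^{k+1}\|\le\rho/2$.*

*Proof.* Since $\|b^k-x^k\|\le3r_k/2$, we have $\|e^k\|\le\sigma\rho/8$. A steered step satisfies (2) with $\varepsilon^k=e^k$ and has $\|v^{k+1}\|>3\rho/8$. Hence (3) holds, and $\|x^{k+1}-x^k\|\ge3\rho/8-\rho/8$. An exact step has zero error. At the end of a cycle, nonexpansiveness of $I-J$ gives $\|x^k-Jx^k\|\le3\rho/8+\rho/8$. □

## 4. Convergence analysis

We first consider a single cycle, with no assumption on $S$. Let $m$ be its first index and $n$ the iteration at which it ends, with $n=\infty$ if it never ends. The *indices of the cycle* are the integers $k$ with $m\le k\le n$, so the steered steps are those with $m\le k<n$. Put $s_k=\|x^{k+1}-x^k\|$. For every steered step,

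$$0\le r_{k+1}-r_k\le s_k. \tag{9}$$

The central estimate says that the path followed during a cycle has length at most a multiple of its radius.

**Proposition 3.** *We have $\|v^k\|\le7\rho/6$ at every index of the cycle, and $s_k\le7\rho/6$ at every steered step. Moreover,*

$$\sum_{m\le k<n}\frac{s_k-(r_{k+1}-r_k)}{r_{k+1}}\le\frac{13}{\sigma}, \tag{10}$$

*and every index $k$ of the cycle satisfies*

$$k-m\le\frac{56\,r_k}{\sigma\rho}. \tag{11}$$

*Proof.* Define

$$\zeta^k=\frac{x^k-a}{r_k},\qquad c^k=\frac{b^k-a}{r_k},\qquad E_k=\|e^k-v^k\|+\theta\rho\|c^k\| .$$

Then $\|\zeta^k\|\le1$, $\|c^k\|\le1/2$ and $e^k=\theta\rho(c^k-\zeta^k)$. By (8), $c^k=(\beta_k/r_k)(x^0-a)$, and the coefficient $\beta_k/r_k$ is nonincreasing. Hence

$$\|c^{k+1}-c^k\|=\|c^k\|-\|c^{k+1}\| .$$

Let $m\le k<n$. We have $e^k-v^{k+1}=x^{k+1}-x^k$ and

$$r_{k+1}(\zeta^{k+1}-\zeta^k)=x^{k+1}-x^k-(r_{k+1}-r_k)\zeta^k .$$

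These identities give

$$e^{k+1}-v^{k+1}=(1-\alpha_{k+1})(x^{k+1}-x^k)+\alpha_{k+1}(r_{k+1}-r_k)\zeta^k+\theta\rho(c^{k+1}-c^k).$$

Also $s_k\le\|e^k-v^k\|$, because $x^{k+1}=J(x^k+e^k)$ and $x^k=J(x^k+v^k)$. Taking norms in the last display and using $0<\alpha_{k+1}<1$, we obtain

$$E_{k+1}\le E_k-\theta\rho\,\frac{s_k-(r_{k+1}-r_k)}{r_{k+1}} . \tag{12}$$

By (9), $E_k$ is nonincreasing. Since $\zeta^m=0$, we have $E_m\le(1+\theta)\rho$. The first two assertions now follow from $\|v^k\|\le E_k+\theta\rho$, $s_k\le E_k$ and $\theta<1/12$. Summing (12) bounds the left side of (10) by $1+1/\theta\le13/\sigma$.

Finally, the terms in (10) are nonnegative and the radii are nondecreasing. Therefore

$$\sum_{i=m}^{k-1}s_i\le\frac{13r_k}{\sigma}+r_k\le\frac{14r_k}{\sigma}.$$

Each $s_i$ in this sum is at least $\rho/4$, which proves (11). □

### 4.1. The case $S\neq\emptyset$

Throughout this subsection,

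$$x^*=P_S(x^0),\qquad d=\|x^0-x^*\|,\qquad N(t)=\min\{t/\sigma,\ t^2\}\quad(t\ge0).$$

**Proposition 4.** *For all $k$, $\|x^k-x^*\|\le d$. Every cycle is finite, and with $D=\operatorname{dist}(a,S)$ it satisfies*

$$r_n\le\max\{\rho,4D\},\qquad n-m\le1800\,N(D/\rho). \tag{13}$$

*Proof.* The point $u^k$ is a convex combination of $x^k$, $a$ and $x^0$. The first assertion therefore follows from Lemma 1(1) by induction.

Let $z=P_S(a)$. Since $\|b^k-z\|\le D+r_k/2$, another induction shows that, throughout the cycle,

$$\|x^k-z\|\le D+r_k/2,\qquad\|u^k-z\|\le D+r_k/2 .$$

Hence $r_k\le\max\{\rho,\,2D+r_k/2\}$, which implies $r_k\le\max\{\rho,4D\}$.

If $n=m$, nothing remains to be proved. Otherwise

$$3\rho/8<\|u^m-Ju^m\|\le\|u^m-z\|\le D+\rho/8,$$

so that $\rho<4D$ and $r_k\le4D$. By (11), the cycle is finite and

$$n-m\le224\,D/(\sigma\rho).$$

If $\sigma D\ge\rho/8$, the right side is at most $1792D^2/\rho^2$, and (13) follows. If $\sigma D<\rho/8$, then every steered step satisfies

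$$\begin{aligned}\|x^{k+1}-z\|^2&\le\|u^k-z\|^2-\|v^{k+1}\|^2\\
&\le\|x^k-z\|^2+2\langle e^k,u^k-z\rangle-\tfrac9{64}\rho^2\\
&\le\|x^k-z\|^2+\tfrac34\sigma\rho D-\tfrac9{64}\rho^2\ \le\ \|x^k-z\|^2-\tfrac3{64}\rho^2 .\end{aligned}$$

Thus $n-m\le22D^2/\rho^2$, and (13) holds in this case too. □

Number the cycles $j=0,1,\dots$, and let $a^j$, $\rho_j$ and $R_j$ be the values of $a$, $\rho$ and $r_n$ in cycle $j$. Lemma 1(1) and Propositions 2 and 4 give

$$\rho_0\le d,\qquad\rho_{j+1}\le\rho_j/2,\qquad\rho_j\le R_j\le4d . \tag{14}$$

The exact step ending cycle $j$ has length at most $\rho_j/2$. Consequently,

$$\|x^k-a^j\|\le R_j\ \text{ for $k$ in cycle $j$},\qquad\|a^{j+1}-a^j\|\le2R_j . \tag{15}$$

If the algorithm stops after cycle $j$, then $a^{j+1}$ denotes its final point.

**Theorem 1.** *Suppose that $S\ne\emptyset$. For every $\sigma\in(0,1)$, the sequence generated by Algorithm 1 converges strongly to a point $\bar x\in S$. If $\sum_jR_j=\infty$, then $\bar x=P_S(x^0)$.*

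*Proof.* We may assume that the algorithm does not stop. Then $d>0$ and there are infinitely many cycles. By (14) and Proposition 3, $v^k\to0$, so all weak accumulation points of $\{x^k\}$ lie in $S$. If $\sum_jR_j<\infty$, then $\{x^k\}$ is a Cauchy sequence by (15), and the result follows.

Suppose that $\sum_jR_j=\infty$, and fix $\delta>0$. The sequence $\{x^k\}$ is bounded, and $\langle x^0-x^*,z-x^*\rangle\le0$ for all $z\in S$. Hence

$$2\langle x^0-x^*,x^k-x^*\rangle\le\delta$$

for all large $k$. Consider a cycle beginning after this inequality has become valid, and put

$$\varphi_k=\|x^k-x^*\|^2,\qquad\psi_k=(\varphi_k-\delta)_+ .$$

At a steered step we have $u^k=(1-\alpha_k)x^k+\alpha_k(1-\beta_k)x^m+\alpha_k\beta_kx^0$. By Lemma 1(1),

$$\begin{aligned}2\varphi_{k+1}&\le2\langle u^k-x^*,x^{k+1}-x^*\rangle\\
&\le(1-\alpha_k)(\varphi_k+\varphi_{k+1})+\alpha_k(1-\beta_k)(\varphi_m+\varphi_{k+1})+\alpha_k\beta_k\delta .\end{aligned}$$

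The total coefficient of $\varphi_{k+1}$ on the right is at most one, so

$$\varphi_{k+1}\le(1-\alpha_k)\varphi_k+\alpha_k(1-\beta_k)\varphi_m+\alpha_k\beta_k\delta .$$

Since $\|x^0-a\|\le2d$ and $r_k\le4d$, formula (8) gives $\beta_k\ge r_k/(4d)$. Subtracting $\delta$ and taking positive parts, we obtain

$$\psi_{k+1}\le(1-\alpha_k)\psi_k+\alpha_k\Big(1-\frac{r_k}{4d}\Big)\psi_m .$$

Define $\gamma_m=0$ and $\gamma_{k+1}=(1-\alpha_k)\gamma_k+\theta\rho$. As $\alpha_kr_k=\theta\rho$, induction yields

$$\psi_k\le\Big(1-\frac{\gamma_k}{4d}\Big)\psi_m,\qquad m\le k\le n. \tag{16}$$

We claim that $\gamma_k\ge\theta(r_k-\rho)/2$. This holds for $k=m$, since $r_m=\rho$. If it holds for some $k<n$, then

$$\gamma_{k+1}\ge\frac\theta2\big(r_k-\rho+(2-\theta)\rho\big)\ge\frac\theta2(r_{k+1}-\rho),$$

because $r_{k+1}-r_k\le s_k\le7\rho/6$. This proves the claim.

The exact step does not increase $\psi_k$. So, if the cycle has number $j$, the first index $n+1$ of the next cycle satisfies

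$$\psi_{n+1}\le\Big(1-\frac{\theta(R_j-\rho_j)}{8d}\Big)\psi_m .$$

By (14), these factors lie in $[0,1]$ and $\sum_j(R_j-\rho_j)=\infty$. Thus $\psi_k\to0$ along the first indices of the cycles, and by (16) along all indices. Hence $\limsup_k\varphi_k\le\delta$. Since $\delta$ was arbitrary, $x^k\to x^*$. □

We turn to rates of convergence. We say that an *error bound with exponent $\nu\in(0,1]$* holds if, for some $\kappa\ge1$ and $\tau>0$,

$$\operatorname{dist}(x,S)\le\kappa\|v\|^\nu\quad\text{whenever }v\in T(x),\ \|v\|\le\tau,\ \|x-x^0\|\le2d . \tag{17}$$

For $\nu=1$ this covers the conditions used for linear convergence in [21, 18]. It does not require the solution to be unique.

**Theorem 2.** *Suppose that $S\neq\emptyset$ and $\sigma\in(0,1)$. Let $\{x^k\}$ and $\{v^k\}$ be generated by Algorithm 1, and let $\bar x=\lim_kx^k$.*

1. *For all $k\ge1$,*
$$\|v^k\|\le\frac{10^4\,d}{\sqrt k+\sigma k}.$$
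2. *Suppose that (17) holds with $\nu=1$. Let $m$ be the first index of a cycle with $\rho\le\tau$, and put $L=1801\,N(\kappa)$. Then, for all $k\ge m$,*
$$\|v^k\|\le3\rho\,2^{-(k-m)/L},\qquad\|x^k-\bar x\|\le40\kappa\rho\,2^{-(k-m)/L}.$$
3. *If (17) holds with $\nu<1$, then $\|v^k\|=O(k^{-1/(1-\nu)})$ and $\|x^k-\bar x\|=O(k^{-\nu/(1-\nu)})$.*

*Proof.* The estimates are trivial once the algorithm has stopped. So let $k$ belong to cycle $j$, and recall that $\|v^k\|\le7\rho_j/6$.

The function $N$ is increasing, satisfies $N(t/2)\le N(t)/2$, and is at least one for $t\ge1$. By (13) and (14), cycle $i$ has at most $1801N(d/\rho_i)$ indices. Summing over $i\le j$ gives $k\le3602N(d/\rho_j)$. Therefore

$$d/\rho_j\ge\max\{\sigma k,\sqrt k\}/3602,$$

which proves the first assertion.

Under the hypotheses of the second assertion, every cycle $i$ from index $m$ onwards has $\operatorname{dist}(a^i,S)\le\kappa\rho_i$. By (13), it has at most $L$ indices and $R_i\le4\kappa\rho_i$. Hence $\rho_j\le2\rho\,2^{-(k-m)/L}$. By (14) and (15),

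$$\|x^k-\bar x\|\le R_j+2\sum_{i\ge j}R_i\le20\kappa\rho_j .$$

For the third assertion, (13) shows that cycle $i$ has $O(\rho_i^{\nu-1})$ indices and that $R_i=O(\rho_i^\nu)$. Summing geometric series gives $k=O(\rho_j^{\nu-1})$ and $\|x^k-\bar x\|=O(\rho_j^\nu)$, as required. □

We have not tried to optimize the numerical constants. The orders in the first two assertions are sharp, including their dependence on $\sigma$. As for the exact method [8], this is seen on plane rotations.

**Proposition 5.** *Let $\mathcal H=\mathbb R^2$, $\mu_k\equiv1$ and $\sigma_k\equiv\sigma\in(0,1/2]$.*

1. *For each $k\ge1$ there is a maximal monotone $T$ with $S=\{0\}$ for which every admissible sequence satisfies*
$$\|v^k\|\ge\frac{\|x^0\|}{9(\sqrt k+\sigma k)}.$$
2. *For each $\kappa\ge2$ there is a maximal monotone $T$ with $S=\{0\}$, satisfying (17) with $\nu=1$ and this $\kappa$, for which every admissible sequence has $\|x^k\|\ge2^{-8k/N(\kappa)}\|x^0\|$ for all $k$.*

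*Proof.* Take $T(x_1,x_2)=\omega(-x_2,x_1)$ with $0<\omega\le1/2$. Then $\|T(x)\|=\omega\|x\|$ and $\|Jx\|=\|x\|/\sqrt{1+\omega^2}$. By (7) and Lemma 1(2), $\|\varepsilon^i\|\le2\sigma\omega\|x^i\|$. So (5) gives

$$\|x^{i+1}\|\ge(1-q)\|x^i\|,\qquad q=2\sigma\omega+\omega^2/2 .$$

For the first assertion, choose $\omega=1/(4\sqrt k+4\sigma k)$. Then $kq\le17/32$, so $\|v^k\|=\omega\|x^k\|\ge\frac{15}{32}\omega\|x^0\|$.

For the second, choose $\omega=1/\kappa$. Then $q\le5/8$ and $q\le5/(2N(\kappa))$. It remains to use $1-q\ge2^{-3q}$, which holds on $[0,5/8]$. □

### 4.2. The case $S=\emptyset$

**Theorem 3.** *If $S=\emptyset$, then Algorithm 1 does not stop and $\|x^k\|\to\infty$.*

*Proof.* The algorithm can stop only at a solution. If there are infinitely many cycles, then $v^k\to0$ by Propositions 2 and 3. Lemma 1(3) then shows that $\{x^k\}$ has no bounded subsequence.

Otherwise the last cycle is infinite, and $r_k\to\infty$ by (11). For large $k$, choose $p=p(k)\in[m,k]$ with $\|x^p-a\|=r_k$. Then $p(k)\to\infty$, and $r_i=r_k$ for $p\le i\le k$. Hence

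$$1-\frac{\|x^k-a\|}{r_k}\le\sum_{i=p}^{k-1}\frac{s_i}{r_k}=\sum_{i=p}^{k-1}\frac{s_i-(r_{i+1}-r_i)}{r_{i+1}} .$$

The right side tends to zero, since the series (10) converges. Thus $\|x^k-a\|\to\infty$. □

## 5. Variable tolerances

We now let both parameters vary, and put

$$\Lambda_n=\sum_{k<n}\lambda_k,\qquad A_n=\sum_{k<n}\sigma_k\lambda_k .$$

Condition (4) reads $\liminf_nA_n/\Lambda_n>0$. Since the tolerance may vanish for long stretches, we use a different rule for the errors. With $g_k=\|T_{\lambda_k}x^k\|$, define

$$h_k=\min_{i\le k}g_i,\qquad D_k=\max\Big\{1,\ \max_{i\le k}\|x^i-x^0\|\Big\},$$

$$\eta_k=\min\Big\{\frac1{\Lambda_{k+1}},\ \frac{h_k}{2D_k}\Big\},\qquad\varepsilon^k=\sigma_k\eta_k(x^0-x^k). \tag{18}$$

The next iterate is given by (5), so each iteration uses two resolvents.

**Theorem 4.** *Suppose that $\{\mu_k\}$ is bounded above and that $\bar\sigma:=\sup_k\sigma_k<1$.*

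1. *If (4) holds, then for every maximal monotone $T$ with $S\neq\emptyset$ and every $x^0$, rule (18) generates an admissible sequence which converges strongly to a point of $S$.*
2. *If (4) fails and $\mathcal H$ is infinite-dimensional, then there are a Lipschitz convex function $f:\mathcal H\to\mathbb R$ which attains its minimum, and a point $x^0$, such that no admissible sequence for $T=\partial f$ starting at $x^0$ converges strongly.*

Note that $\Lambda_n\to\infty$ under these hypotheses. We prove the two assertions separately.

### 5.1. The case when (4) holds

*Proof of Theorem 4(1).* By (18), $\|\varepsilon^k\|\le\sigma_kg_k/2$. Then (6) gives

$$g_k/2\le\|v^{k+1}\|\le3g_k/2, \tag{19}$$

and so (3) holds. In this proof put $\alpha_k=\sigma_k\lambda_k\eta_k\in[0,\bar\sigma]$. Then

$$x^{k+1}=J_{\lambda_k}\big((1-\alpha_k)x^k+\alpha_kx^0\big).$$

We keep the notation $x^*$, $d$, $s_k$ and $\varphi_k$ of Sect. 4. By induction, $\|x^k-x^*\|\le d$. The sequence $\{\eta_k\}$ is nonincreasing and tends to zero. If some $g_k$ is zero, the iterates remain at the solution $x^k$ from then on. We therefore assume that $g_k>0$ for all $k$, and distinguish two cases.

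*Case 1: $\sum_k\alpha_k=\infty$.* Here we use the usual argument for Halpern-type methods. Put $q_k=\langle x^0-x^*,x^{k+1}-x^*\rangle\le d^2$. Lemma 1(1) and the identity $2\langle x^k-x^*,x^{k+1}-x^*\rangle=\varphi_k+\varphi_{k+1}-s_k^2$ give

$$(1+\alpha_k)\varphi_{k+1}\le(1-\alpha_k)\varphi_k+2\alpha_kq_k-(1-\alpha_k)s_k^2 . \tag{20}$$

Fix $\delta>0$. We claim that $2\alpha_kq_k-(1-\alpha_k)s_k^2\le2\alpha_k\delta$ for all large $k$. If not, there is a subsequence along which $q_k>\delta$ and $(1-\bar\sigma)s_k^2\le2\alpha_kd^2$. Along it,

$$\mu_k^2s_k^2\le\frac{2d^2\mu_k\eta_k}{1-\bar\sigma}\to0,\qquad\|\varepsilon^k\|\le2d\eta_k\to0,$$

so $v^{k+1}\to0$ by (2). The corresponding points $x^{k+1}$ then have a weak accumulation point $z\in S$ with $\langle x^0-x^*,z-x^*\rangle\ge\delta$. This contradicts $x^*=P_S(x^0)$ and proves the claim.

Together with (20), the claim gives $(\varphi_{k+1}-\delta)_+\le(1-\alpha_k)(\varphi_k-\delta)_+$ for large $k$. Hence $\limsup_k\varphi_k\le\delta$ for every $\delta>0$, and $x^k\to x^*$.

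*Case 2: $\sum_k\alpha_k<\infty$.* By (4), there are $c,C>0$ with $A_n-c\Lambda_n\ge-C$ for all $n$. Since $\{\eta_k\}$ is nonnegative and nonincreasing, summation by parts gives

$$\sum_{k<n}(\sigma_k-c)\lambda_k\eta_k\ge-C\eta_0 .$$

Thus $\sum_k\lambda_k\eta_k<\infty$. For $p\le k$ we have

$$\Lambda_{k+1}\eta_k\le\Lambda_p\eta_k+\sum_{i\ge p}\lambda_i\eta_i .$$

Letting $k\to\infty$ and then $p\to\infty$ shows that $\Lambda_{k+1}\eta_k\to0$. So $\eta_k=h_k/(2D_k)$ for large $k$. As $\{D_k\}$ is bounded,

$$\sum_k\lambda_kh_k<\infty,\qquad\sum_k\lambda_k\|\varepsilon^k\|\le2d\sum_k\alpha_k<\infty . \tag{21}$$

In particular, $h_k\to0$.

Put $k_0=0$, and let $k_{j+1}$ be the first $k>k_j$ with $g_k\le g_{k_j}/2$. Then $g_{k_j}\le2h_i$ for all $i<k_{j+1}$. Fix $j$, and write $p=k_j$ and $y=J_{\lambda_p}x^p$. We have $\|x^p-y\|=\lambda_pg_p$, and $T(y)$ contains a vector of norm $g_p$. By (5) and Lemma 1(1)–(2),

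$$\|x^{i+1}-y\|\le\|x^i-y\|+\lambda_i\|\varepsilon^i\|+\lambda_ig_p .$$

It follows that

$$\max_{k_j\le k\le k_{j+1}}\|x^k-x^{k_j}\|\le\sum_{i=k_j}^{k_{j+1}-1}\lambda_i\big(\|\varepsilon^i\|+6h_i\big).$$

By (21), the right sides are summable in $j$, so $\{x^k\}$ is a Cauchy sequence. By (19), $v^{k_j+1}\to0$, so the limit lies in $S$. □

### 5.2. The case when (4) fails

We shall force every admissible sequence to follow successive projections onto a decreasing family of cones. The Gaussian curve and the points in the next lemma are those used by Bauschke and Tung [4] to construct a firmly nonexpansive map, which in their case is not a proximal map. The use of a cone generated by a curve goes back to Hundal [12]. Summing convex functions which act on separated time scales is the device of Baillon [1], on which [9] builds.

**Lemma 2.** *Let $\mathcal H$ be infinite-dimensional. There are closed convex cones $\mathcal H=C_0\supseteq C_1\supseteq C_2\supseteq\cdots$ and points $p^j$ with $\|p^j\|\le1$ such that*

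$$p^j=P_{C_j}(p^{j-1})\quad(j\ge1),\qquad\liminf_{i\to\infty}\|p^i-p^j\|\ge\sqrt2/6\quad(j\ge0).$$

*Proof.* Take an orthonormal sequence $\{w^i\}_{i\ge0}$, and put

$$\xi(t)=e^{-t^2}\sum_{i\ge0}\frac{(\sqrt2\,t)^i}{\sqrt{i!}}\,w^i,\qquad\text{so that}\qquad\langle\xi(s),\xi(t)\rangle=e^{-(s-t)^2}.$$

Let $t_j=\sum_{i=1}^ji^{-1}$ and $p^j=\exp(-\sum_{i=1}^ji^{-2})\,\xi(t_j)$. For $j\ge1$, let $C_j$ be the closed convex cone generated by $\{\xi(t):t\ge t_j\}$. For $s\ge0$,

$$\langle p^{j-1}-p^j,\xi(t_j+s)\rangle=\|p^{j-1}\|\big(e^{-(s+1/j)^2}-e^{-s^2-1/j^2}\big)\le0,$$

with equality at $s=0$. Since $p^j$ is a positive multiple of $\xi(t_j)$, this shows that $p^j=P_{C_j}(p^{j-1})$. Finally, $\|p^j\|\ge e^{-\pi^2/6}>1/6$, and $\langle p^i,p^j\rangle\to0$ as $i\to\infty$. □

*Proof of Theorem 4(2).* Write $P_j=P_{C_j}$, and put $K=25/(1-\bar\sigma)$. Choose integers $0=n_0<n_1<n_2<\cdots$ such that the numbers $\omega_j=K/\Lambda_{n_j}$, $j\ge1$, satisfy

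$$\omega_{j+1}\le\frac{1-\bar\sigma}{5}\,\omega_j,\qquad\delta_j:=\frac{2\omega_jA_{n_j}}{1-\bar\sigma}+2\omega_{j+1}\Lambda_{n_j}\le\frac{2^{-j}}{10}. \tag{22}$$

These conditions only require the ratios $A_{n_j}/\Lambda_{n_j}$ and $\Lambda_{n_j}/\Lambda_{n_{j+1}}$ to be small. They can be met because (4) fails and $\Lambda_n\to\infty$. Define

$$f(x)=\sum_{j\ge1}\omega_j\operatorname{dist}(x,C_j),\qquad T=\partial f,\qquad x^0=p^0 .$$

The function $f$ is convex and nonnegative, and $f(0)=0$. By (22), the sum of its terms with indices at least $j$ is $2\omega_j$-Lipschitz. That sum therefore has, at every point, a subgradient of norm at most $2\omega_j$.

We need three properties of $f$, valid for all $j\ge1$ and $\lambda>0$.

(a) *If $x\in C_{j-1}$, then $\|T_\lambda x\|\le2\omega_j$.* The first $j-1$ terms of $f$ are minimized at $x$. Hence $\partial f(x)$ contains a vector of norm at most $2\omega_j$, and Lemma 1(2) applies.

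(b) *If $x\notin C_j$ and $v\in\partial f(x)$, then $\|v\|\ge\omega_j/2$.* The first $j$ terms of $f$ vanish at $P_jx$, so

$$\|v\|\,\|x-P_jx\|\ge f(x)-f(P_jx)\ge(\omega_j-2\omega_{j+1})\|x-P_jx\| .$$

(c) *If $x\in C_{j-1}$, then $\|P_jJ_\lambda x-P_jx\|\le2\lambda\omega_{j+1}$.* Let $y$ minimize $\lambda\omega_j\operatorname{dist}(\cdot,C_j)+\frac12\|\cdot-x\|^2$. Every point $y'$ satisfies

$$\operatorname{dist}(y',C_j)\ge\big(\operatorname{dist}(x,C_j)-\|y'-x\|\big)_+,$$

with equality on the segment from $x$ to $P_jx$. Hence $y$ lies on that segment. In particular, $y\in C_{j-1}$ and $P_jy=P_jx$. At $y$, the first $j-1$ terms of $f$ have the subgradient $0$, and the $j$th has the subgradient $(x-y)/\lambda$. The sum of the remaining terms has a subgradient $w$ with $\|w\|\le2\omega_{j+1}$. Thus $y=J_\lambda(x+\lambda w)$, and (c) follows because $J_\lambda$ and $P_j$ are nonexpansive.

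Now let $\{x^k\}$ be any admissible sequence starting at $x^0$. If $x^k\in C_{j-1}$, then (a) and (7) give

$$\|v^{k+1}\|\le\frac{2\omega_j}{1-\bar\sigma},\qquad\|\varepsilon^k\|\le\frac{2\sigma_k\omega_j}{1-\bar\sigma}. \tag{23}$$

For $j\ge2$, the first bound is smaller than $\omega_{j-1}/2$ by (22), so $x^{k+1}\in C_{j-1}$ by (b). Therefore the sequence never leaves a cone once it has entered it.

We prove by induction that

$$x^{n_j}\in C_j,\qquad\|x^{n_j}-p^j\|\le\delta_1+\dots+\delta_j . \tag{24}$$

This is clear for $j=0$. Assume it for $j-1$. Then $x^k\in C_{j-1}$ for all $k\ge n_{j-1}$, and $\|x^{n_{j-1}}\|\le2$. Since every cone contains $0$, we get $f(x^{n_{j-1}})\le4\omega_j$.

Suppose that $x^{n_j}\notin C_j$. Then no earlier iterate lies in $C_j$. By convexity, (7) and (b),

$$f(x^k)-f(x^{k+1})\ge\langle v^{k+1},x^k-x^{k+1}\rangle\ge\frac{1-\bar\sigma}4\lambda_k\omega_j^2,\qquad n_{j-1}\le k<n_j .$$

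Summing these inequalities and using $\Lambda_{n_{j-1}}\le\Lambda_{n_j}/5$, we obtain

$$4\omega_j\ge\frac{1-\bar\sigma}5\Lambda_{n_j}\omega_j^2=5\omega_j,$$

which is impossible. Thus $x^{n_j}\in C_j$.

Next, for $n_{j-1}\le k<n_j$, relations (5), (c) and (23) give

$$\|P_jx^{k+1}-P_jx^k\|\le\lambda_k\|\varepsilon^k\|+2\lambda_k\omega_{j+1}\le\frac{2\omega_j\sigma_k\lambda_k}{1-\bar\sigma}+2\omega_{j+1}\lambda_k .$$

Summation yields $\|x^{n_j}-P_jx^{n_{j-1}}\|\le\delta_j$. Since $P_j$ is nonexpansive and $P_jp^{j-1}=p^j$, this proves (24).

By (22) and (24), $\|x^{n_j}-p^j\|\le1/10$ for all $j$. Lemma 2 now shows that, for every $j$,

$$\liminf_{i\to\infty}\|x^{n_i}-x^{n_j}\|\ge\frac{\sqrt2}6-\frac15>0 .$$

Hence $\{x^k\}$ is not a Cauchy sequence. □

## 6. Concluding remarks

A relative tolerance which does not tend to zero was introduced in [22, 23] to make proximal subproblems cheaper. Theorem 4 shows that the same feature, in the averaged form (4), is exactly what allows the uncorrected iteration to be steered to a strong limit on every solvable problem. With constant parameters, the steering costs one extra resolvent per cycle. It accelerates both the general residual bound and the linear rate under an error bound. Since Algorithm 1 uses only $J$, it applies to every firmly nonexpansive map on $\mathcal H$, including the Douglas–Rachford operator.

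Two features of the method of [23] are not retained. That method accepts arbitrary errors within the tolerance, whereas ours chooses the errors and relies on exact resolvents. Also, its limit is always $P_S(x^0)$, whereas we identify the limit only when the total pull towards $x^0$ is infinite. We leave open whether a fixed tolerance can be divided between chosen errors and arbitrary computational errors, with a hybrid correction as in [22], while keeping the conclusions of Theorems 1 and 2.
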